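# Microstructure noise of uncertain law: How far below the quasi-lower bound can one go?

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact asymptotic minimax risk for the integrated volatility of a continuous Itô process when the law of the microstructure noise is known only approximately. As in pre-averaging, the noise is conditionally independent and centered, with an adapted conditional law. The coefficients are bounded, non-degenerate and slowly varying, and the noise has bounded eighth moments. Suppose that the noise law stays within Wasserstein distance $\delta_n$, in the $L^4$ sense, of a law with variance $\gamma$ and Fisher information $I\le\infty$. If $n^{-1/2}\ll\delta_n\ll n^{-1/4}$, the minimax ratio of the risk to the "quasi-lower bound" tends to $\frac12(1+(\gamma I)^{-1/2})$. If $\delta_n\gg n^{-1/4}$, it tends to 1. A single estimator, which does not use the reference law, attains both constants.

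*Keywords:* Adaptive estimation; Efficiency; High frequency data; Microstructure; Minimax risk; Pre-averaging; Robustness; Stable convergence

## 1. Introduction

Suppose that the process

$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s \tag{1.1}$$

is observed with noise at the times $i/n$ in $[0,1]$, and that one wants to estimate $C=\int_0^1c_t\,dt$, where $c_t=\sigma_t^2$. If $\gamma_t$ is the variance of the noise, the usual benchmark for the asymptotic variance, at the rate $n^{1/4}$, is

$$V=8\int_0^1c_t^{3/2}\gamma_t^{1/2}\,dt. \tag{1.2}$$

For Gaussian noise and deterministic volatility this is the efficiency bound [11,18]. With stochastic volatility and independent additive noise, it is attained by the spectral estimator [1] and approached by local quasi-likelihood [9]. Under much weaker conditions on the noise, Jacod and Mykland [15] come within 7% of it by adaptive pre-averaging. They call (1.2) the quasi-lower bound, and suggest that it could be breached by estimating the distribution of the noise.

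One attraction of pre-averaging, however, is that it does not rely on this distribution. The noise must be conditionally centered, but its law may react to the past of the price. We therefore ask how much can be gained by a statistician who trusts the centering exactly and the shape of the law only approximately.

Two answers suggest themselves. By analogy with conditional moment models [8], nothing should be gained. By analogy with adaptive estimation of location [20], $\gamma$ should be replaced by the inverse of the Fisher information $I$ of the noise. We show that, when the uncertainty on the noise law is of an order strictly between $n^{-1/2}$ and $n^{-1/4}$, the minimax answer is the average of these two:

$$4\int_0^1c_t^{3/2}\big(\gamma^{1/2}+I^{-1/2}\big)\,dt. \tag{1.3}$$

This is smaller than (1.2) for every non-Gaussian law. It is one half of (1.2) for uniform noise and for a bid-ask bounce. When the uncertainty is of larger order than $n^{-1/4}$, the minimax answer is (1.2), whatever the reference law. This gives an exact meaning to the quasi-lower bound for non-Gaussian noise.

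The explanation is that (1.2) consists of two equal parts. Any rate-optimal forecast of the efficient price without persistent bias can be turned into an estimator of $C$, whose variance is $V/2$ plus a multiple of the mean squared forecast error. The best linear forecast gives back $V$, and a nonlinear one can do better. The first half, in contrast, is a local minimax bound which no side information removes. All these results are proved under the boundedness and regularity conditions of Section 2.

Larger gains are known when more structure is trusted exactly: correlated assets in [4], noise explained by trading information in [17], and one-sided noise in [5]. We are not aware of an earlier appearance of (1.3), or of the transition at $n^{-1/4}$. Several of our tools are borrowed. Shrinking neighborhoods come from robust statistics [13,19], and our forecasts act as instruments in the sense of Hansen [12]. The variance calculation is the completion of squares of linear-quadratic control [2]. Tuning each block on the preceding one is taken from [15].

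Section 2 gives the assumptions and Section 3 the minimax theorem. The estimators are constructed in Section 4, and Section 5 shows that the factor $1/2$ cannot be improved. Section 6 treats an example with rounding. The proofs are in the Appendix.

## 2. Assumptions, and preliminary estimators

### 2.1. Setting

We use the framework of [14,15]. A *model* $\mathbb P$ consists of a process (1.1) on a filtered space $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F^{(0)}_t),\mathbb P^{(0)})$ and of $\mathcal F^{(0)}_t$-measurable random laws $Q_t$ on $\mathbb R$. Conditionally on $\mathcal F^{(0)}$, the noise variables $Y_t$ are independent with laws $Q_t$. We put $Z_t=X_t+Y_t$, and let $(\mathcal F_t)$ be the filtration generated by $(\mathcal F_t^{(0)})$ and $Y$.

A subscript $i$ stands for the time $i/n$, so the data are $Z_0,\dots,Z_n$. We write $\Delta X_i=X_i-X_{i-1}$ and $Qf=\int f\,dQ$. Given $\mathcal F_{i-}=\mathcal F_{i-1}\vee\mathcal F_i^{(0)}$, the variable $Y_i$ has law $Q_i$.

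Fix a constant $A>1$ and a sequence $\kappa_n\to0$ with $\kappa_n\ge n^{-1/5}$.

**Assumption (H).** The processes $b,\sigma$ are adapted and càdlàg, with $|b_t|\le A$ and $1/A\le c_t\le A$.

**Assumption (N).** Each $Q_t$ is centered, with $Q_t(y^8)\le A$. The process $\gamma_t=Q_t(y^2)$ is càdlàg, and $\gamma_t\ge1/A$.

**Assumption (L).** If $|t-s|\le n^{-1/3}$, then $\mathbb E(|b_t-b_s|+|c_t-c_s|+|\gamma_t-\gamma_s|)\le\kappa_n$.

Let $\mathcal M_n$ be the class of models satisfying the three assumptions. Leverage and volatility jumps are allowed. A fixed model with (H) and (N), in which $b,c,\gamma$ have no fixed time of discontinuity, satisfies (L) for a suitable sequence $\kappa_n$.

### 2.2. Local pre-averaging

Put $k=\lceil\sqrt n\rceil$, $l=\lceil\sqrt n\log n\rceil$ and $N=[n/l]-1$. For $0\le r\le N$, the $r$th block is $B_r=\{rl+1,\dots,(r+1)l\}$. The average of a sequence $v_i$ over $B_r$ is denoted by $\langle v\rangle_r$. The values of $b,c,\gamma,Q$ at time $rl/n$ are denoted by $b_{(r)},c_{(r)},\gamma_{(r)},Q_{(r)}$.

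The pre-averages and residuals are

$$\overline Z_i=\frac1k\sum_{j=i-k}^{i-1}Z_j,\qquad \widehat Y_i=Z_i-\overline Z_i .$$

For $r\ge2$, let $\widehat\gamma_r$ and $\widehat c_r$ be the projections on $[1/A,A]$ of

$$\langle\widehat Y^2\rangle_{r-1}\qquad\text{and}\qquad \tfrac32\sqrt n\,\big\langle(\overline Z_\cdot-\overline Z_{\cdot-k})^2\big\rangle_{r-1}-3\widehat\gamma_r .$$

The second is a spot version of pre-averaging with the triangular weight. Both are known at the start of block $r$.

## 3. Optimality when the noise law is uncertain

We measure an estimator $T=T(Z_0,\dots,Z_n)$ against the quasi-lower bound by

$$\alpha_n(T,\mathbb P)=\frac{\sqrt n\;\mathbb E\big((T-C)^2\big)}{\mathbb E(V)}.$$

Call a law $q$ *admissible* if it is centered, its variance satisfies $\gamma(q)>1/A$, and $q(y^8)<A$. No density is required. With $d$ the Wasserstein distance of order 1, set

$$\mathcal M_n(q,\delta)=\Big\{\mathbb P\in\mathcal M_n:\ \sup_t\|d(Q_t,q)\|_4\le\delta\Big\}.$$

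The Fisher information of $q$ is

$$I(q)=\sup\big\{(q\phi')^2/q(\phi^2):\ \phi\in C_c^1,\ q(\phi^2)>0\big\}. \tag{3.1}$$

It is finite if and only if $q$ has an absolutely continuous density with $\int q'^2/q<\infty$, and it then equals this integral [13, Chapter 4, Theorem 4.2]. One has $\gamma(q)I(q)\ge1$, with equality only for Gaussian laws.

Our main result is the following.

**Theorem 3.1.** *Let $q$ be admissible, and let $\alpha_n^*=\inf_T\sup_{\mathbb P\in\mathcal M_n(q,\delta_n)}\alpha_n(T,\mathbb P)$.*

*(a) If $n^{1/2}\delta_n\to\infty$ and $n^{1/4}\delta_n\to0$, then*

$$\alpha_n^*\to\alpha(q):=\frac12\Big(1+\frac1{\sqrt{\gamma(q)I(q)}}\Big).$$

*(b) If $n^{1/4}\delta_n\to\infty$, then $\alpha_n^*\to1$.*

Thus $\alpha(q)=1$ for Gaussian noise, $\alpha(q)\simeq0.854$ for Laplace noise, and $\alpha(q)=1/2$ for uniform or discrete noise. The corresponding constant for adaptive pre-averaging with the triangular weight is about 1.07 for all these laws.

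**Remark 3.2.** Both lower bounds use only models with $b=0$ and constant $\sigma$. In (a), the least favorable noise law responds, by an amount of order $n^{-1/2}$, to the recent increments of $X$. In (b), the law of the observation stays anchored at a stale price, and the current price acts only by tilting it.

## 4. Estimation by tracking

### 4.1. From a forecast to an estimator

For any sequence $M_i$ we have the identity

$$\begin{aligned}(Z_i-M_{i-1})^2-(Z_i-M_i)^2={}&(\Delta X_i)^2+2(X_{i-1}-M_{i-1})\Delta X_i+2Y_i\,\Delta M_i\\&+(X_{i-1}-M_{i-1})^2-(X_i-M_i)^2 .\end{aligned} \tag{4.1}$$

The second line telescopes. If $M_i$ is $\mathcal F_{i-1}$-measurable and $b=0$, the two cross terms are martingale increments, whatever the shape of $Q_t$. Their variance is small when $M$ stays close to $X$ and moves slowly.

A *forecast* is an observable sequence $F_i$, $i>2l$, with $F_i$ being $\mathcal F_{i-1}$-measurable. We let $M$ follow it. Put $M_{2l}=\overline Z_{2l}$ and, for $i\in B_r$ and $r\ge2$,

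$$M_i=M_{i-1}+\frac{\lambda_r}{\sqrt n}(F_i-M_{i-1}),\qquad\lambda_r=\sqrt{\widehat c_r/\widehat\gamma_r}. \tag{4.2}$$

The estimator is

$$\widehat C(F)=\sum_i\big((Z_i-M_{i-1})^2-(Z_i-M_i)^2\big). \tag{4.3}$$

In this section and its proofs, sums run over $2l<i\le(N+1)l$ and $2\le r\le N$. With $M_i=Z_{i-1}$, formula (4.3) would be Zhou's estimator [21]. With $M$ a fixed linear average of past observations, it is a realized kernel [3] up to edge effects.

Define

$$u_i=n^{1/4}(X_{i-1}-F_i),\qquad V_n=\frac V2+\frac4n\sum_ic_iu_i^2,\qquad D_n=\Big(\frac ln\sum_r\mathbb E\big(\langle u\rangle_r^2\big)\Big)^{1/2}.$$

The number $D_n$ measures the persistent bias of the forecast. It matters only because of the drift.

**Theorem 4.1.** *Let $\mathbb P_n\in\mathcal M_n$, and suppose that $\sup_{n,i}\mathbb E(u_i^4)<\infty$. Then*

$$\Big|\,n^{1/4}\|\widehat C(F)-C\|_2-\sqrt{\mathbb E(V_n)}\,\Big|\le2AD_n+o(1).$$

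*Suppose further that the model does not depend on $n$, that $D_n\to0$, and that $\frac1n\sum_{i\le nt}c_iu_i^2\to\int_0^tc_sP_s\,ds$ in probability for each $t$ and some process $P$. Then $n^{1/4}(\widehat C(F)-C)$ converges stably in law to a centered mixed normal variable with variance*

$$\frac V2+4\int_0^1c_tP_t\,dt. \tag{4.4}$$

### 4.2. From a proxy to a forecast

Let $S_i$ be an observable, $\mathcal F_i$-measurable proxy for $X_i$. Write $S_i=X_i+\rho_i+\eta_i$, where $\rho_i=\mathbb E(S_i-X_i\mid\mathcal F_{i-})$. Given gains $\mu_r$ known at the start of block $r$, set

$$F_{2l+1}=\overline Z_{2l},\qquad F_{i+1}=F_i+\frac{\mu_r}{\sqrt n}(S_i-F_i),\quad i\in B_r. \tag{4.5}$$

**Proposition 4.2.** *Let $\mathbb P_n\in\mathcal M_n$. Suppose that $\mu_r$, $1/\mu_r$, $\|\eta_i\|_4$ and $n^{1/4}\|\rho_i\|_4$ are uniformly bounded, and that $n^{-1/2}\sum_i\mathbb E(\rho_i^2)\to0$. Then $\sup_{n,i}\mathbb E(u_i^4)<\infty$, $D_n\to0$, and*

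$$\frac ln\sum_r\mathbb E\,\Big|\langle u^2\rangle_r-\frac{c_{(r)}}{2\mu_r}-\frac{\mu_r}2\langle\eta^2\rangle_r\Big|\to0 .$$

The *linear forecast* $F^\circ$ is given by $S_i=Z_i$ and $\mu_r=\lambda_r$. It has $P_t=\sqrt{c_t\gamma_t}$, so that (4.4) equals $V$.

### 4.3. The adaptive procedure

Choose functions $\phi_1=0,\phi_2,\phi_3,\dots$ in $C_c^\infty$ which are dense in $C_c^1$ for the norm $\|\phi\|_\infty+\|\phi'\|_\infty$. For a law $Q$, put

$$\psi_{j,Q}(y)=\phi_j(y)-Q\phi_j+(1-Q\phi_j')\,y,\qquad\beta_j(Q)=Q(\psi_{j,Q}^2).$$

If $Q$ is centered with finite variance, then $\beta_1(Q)=\gamma(Q)$. Approximating functions with $Q\phi'=1$ in (3.1) gives

$$\inf_j\beta_j(Q)\le1/I(Q). \tag{4.6}$$

The procedure depends on an integer $p\ge A$ and a level $a\ge1$, and it has two steps.

**(1) First step: learning the proxy.** Let $\widehat Q_r$ be the empirical law of the residuals $\widehat Y_i$, $i\in B_{r-1}$. Let $j_r$ minimize $\beta_j(\widehat Q_r)$ over $j\le p$, and let $\widehat\beta_r$ be the minimum, projected on $[1/p,A]$. Define $F'$ by (4.5), with

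$$S_i=\overline Z_i+\psi_{j_r,\widehat Q_r}(\widehat Y_i),\qquad\mu_r=\sqrt{\widehat c_r/\widehat\beta_r}.$$

**(2) Second step: a safeguard.** Let $G_i$ be the projection of $n^{1/4}(F_i'-F_i^\circ)$ on $[-a,a]$. Put $F_i''=F_i^\circ+n^{-1/4}G_i$ and

$$\Gamma_r=\langle G\rangle_r^2+\Big(\sqrt n\,\big\langle(Z-F'')^2-(Z-F^\circ)^2\big\rangle_r\Big)^+ .$$

In block $r$, take $F=F''$ if $\frac ln\sum_{2\le s<r}\Gamma_s\le1/p$, and $F=F^\circ$ otherwise. The estimator is $\widehat C^{\,p,a}=\widehat C(F)$.

**Theorem 4.3.** *Let $\delta_n=o(n^{-1/4})$. There are deterministic sequences $p_n,a_n$, depending only on $A$, $(\kappa_n)$, $(\delta_n)$ and $(\phi_j)$, such that $\widehat C_n=\widehat C^{\,p_n,a_n}$ has the following properties.*

*(a) $\limsup_n\sup_{\mathbb P\in\mathcal M_n}\alpha_n(\widehat C_n,\mathbb P)\le1$.*

*(b) For every admissible $q$, $\limsup_n\sup_{\mathbb P\in\mathcal M_n(q,\delta_n)}\alpha_n(\widehat C_n,\mathbb P)\le\alpha(q)$.*

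*(c) Suppose that, for all large $n$, a fixed model belongs to $\mathcal M_n$ and satisfies*

$$\|d(Q_t,Q_s)\|_4\le2\delta_n\quad\text{whenever }|t-s|\le l/n. \tag{4.7}$$

*Then*

$$\limsup_n\sqrt n\,\mathbb E\big((\widehat C_n-C)^2\big)\le4\int_0^1\mathbb E\Big(c_t^{3/2}\big(\gamma_t^{1/2}+I(Q_t)^{-1/2}\big)\Big)dt .$$

By (a), the gain in (b) costs nothing asymptotically, relative to the quasi-lower bound, anywhere in $\mathcal M_n$. With $\delta_n=n^{-1/4}/\log n$, condition (4.7) covers random noise laws which are Hölder in time, in $L^4$, with an index above $1/2$.

**Remark 4.4.** The two thresholds in Theorem 3.1 can be read off the construction. The proxy can have a bias of order $\delta_n$. Inside the forecast, this is harmless as long as it is small compared with the forecast error $n^{-1/4}$. If $S_i$ also replaced $Z_i$ in (4.3), the term $2\sum\rho_i\Delta M_i$ would appear. This term can be of order $n^{1/4}\delta_n$, which is negligible only if $\delta_n=o(n^{-1/2})$.

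## 5. The half which cannot be removed

A perfect forecast would reduce (4.4) to $V/2$. This value is a lower bound around general models, with arbitrary stochastic volatility and noise law.

**Theorem 5.1.** *Let $\mathbb P$ satisfy (H) and (N), with $t\mapsto Q_t$ càdlàg for $d$, and let $\varepsilon>0$. There are constants $H,K$ and, for large $n$, models $\mathbb P_{n,\theta}$, $|\theta|\le Hn^{-1/4}$, on the same space $\Omega^{(0)}$, with the following properties. They satisfy (H) and (N) with $2A$ in place of $A$, they have drift $b$, and*

$$|c_t^\theta-c_t|\le Kn^{-1/4},\qquad\|d(Q_t^\theta,Q_t)\|_4\le Kn^{-1/2}.$$

*Moreover,*

$$\liminf_n\ \inf_T\ \sup_\theta\ \alpha_n(T,\mathbb P_{n,\theta})\ge\tfrac12-\varepsilon,$$

*even if $T$ may be any measurable function of $(\omega^{(0)},Z_0,\dots,Z_n)$.*

Here the statistician is given the whole outcome $\omega^{(0)}$, including the path of the efficient price of the unperturbed model. The remaining difficulty is that the conditional mean of the observations may differ from this path by $O(n^{-1/2})$.

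## 6. An example with rounding

Rounding makes $Q_t$ move with $X_t$, so (4.7) fails. Theorem 4.1 can still be used. Consider a model in $\mathcal M_n$, of the type of Example 2.1 in [15], with

$$Z_t=[X_t+U_t]+U_t'.$$

Here $U_t$ is uniform on $[0,1)$ and $U'_t=\pm1$ with equal probabilities, all independent of each other and of $\mathcal F^{(0)}$. Then $\gamma_t=1+v(X_t)$, where $v(x)=\{x\}(1-\{x\})$ and $\{x\}$ is the fractional part. Take

$$S_i=[\overline Z_i]+1_{\{Z_i-[\overline Z_i]\text{ is even}\}}.$$

Given $\mathcal F_{i-}$, the indicator has mean $\operatorname{dist}(X_i-[\overline Z_i],2\mathbb Z)$ and variance $v(X_i)$. Hence $\rho_i=0$ when $[\overline Z_i]=[X_i]$, and $|\rho_i|\le2|X_i-\overline Z_i|$ always. Since $X$ spends zero time in $\mathbb Z$, we have $\frac1n\sum_i\mathbb P([\overline Z_i]\ne[X_i])\to0$. Together with (A.1) below, this gives the conditions on $\rho_i$ in Proposition 4.2.

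Let $v_\varepsilon=v\vee\varepsilon$ with $0<\varepsilon\le1/5$, and $\mu_r=(\widehat c_r/v_\varepsilon(\overline Z_{rl}))^{1/2}$. Theorem 4.1 gives a stable limit with variance at most

$$4\int_0^1c_t^{3/2}\Big(\sqrt{1+v(X_t)}+\sqrt{v_\varepsilon(X_t)}\Big)dt\ \le\ \tfrac12\big(1+5^{-1/2}\big)V\ <\ 0.73\,V .$$

Adaptive pre-averaging gives about $1.07\,V$ in this model. We do not claim that the variance obtained in this example is optimal.

## 7. Conclusion

Under the assumptions of Section 2, the quasi-lower bound is the exact minimax risk when the uncertainty on the noise law is much larger than $n^{-1/4}$. Between the orders $n^{-1/2}$ and $n^{-1/4}$, it must be multiplied by $\frac12(1+(\gamma I)^{-1/2})$. One estimator attains both constants.

We have not determined the minimax constant for $\delta_n\asymp n^{-1/4}$, nor for $\delta_n=O(n^{-1/2})$. The sequences $p_n,a_n$ come from a diagonal argument, and their practical choice remains to be studied.

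## Appendix. The proofs

The letter $K$ denotes constants which do not depend on $n,i,r$. We write $O_s(\cdot)$ and $o_s(\cdot)$ for bounds in $L^s$ which are uniform in $i$ and $r$. In A.1–A.3 we work along an arbitrary sequence $\mathbb P_n\in\mathcal M_n$, which makes the conclusions uniform over the classes concerned.

Write $\Delta X_i=n^{-1/2}\xi_i+\overline b_i/n$, where $\xi_i=\sqrt n\int_{(i-1)/n}^{i/n}\sigma_s\,dW_s$ and $|\overline b_i|\le A$. By (L) and boundedness, $b,c,\gamma$ vary by $o_s(1)$, for every $s<\infty$, over any three consecutive blocks.

### A.1. Preliminary estimates

Let $e_i=X_i-\overline Z_i$. Burkholder's inequality gives

$$e_i=O_8(n^{-1/4}),\qquad\langle e\rangle_r=O_4(l^{-1/2})=o_4(n^{-1/4}). \tag{A.1}$$

For the second bound, note that $\langle e\rangle_r$ is, up to a drift $O(k/n)$, a sum of $O(l)$ martingale increments which are each $O_4(1/l)$. Next,

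$$\widehat\gamma_r=\gamma_{(r)}+o_2(1),\qquad\widehat c_r=c_{(r)}+o_2(1). \tag{A.2}$$

The first claim follows from $\widehat Y_i=Y_i+e_i$, since the $Y_i^2-\gamma_i$ are martingale increments. For the second, $\sqrt n(\overline Z_i-\overline Z_{i-k})^2$ is $O_2(1)$, and its conditional mean given $\mathcal F_{i-2k-1}$ is $\frac23c_i+2\gamma_i+o_2(1)$. After centering by this conditional mean, terms more than $2k+1$ apart are orthogonal. Their block average is therefore $O_2(\sqrt{k/l})$.

**Lemma A.1.** *Let $x_i$ be adapted and satisfy, for $i\in B_r$ and $r\ge2$,*

$$x_i=x_{i-1}-n^{-1/2}g_r(x_{i-1}-f_i)+n^{-1/4}\nu_i .$$

*Suppose that $g_r\in[1/K,K]$ is known at the start of block $r$, that the $\nu_i$ are martingale increments, and that $x_{2l},f_i,\nu_i$ are $O_4(1)$. Then $x_i=O_4(1)$ and, with $x^-_i=x_{i-1}$,*

$$\langle x^--f\rangle_r=o_2(1),\qquad2g_r\langle x^-(x^--f)\rangle_r=\langle\nu^2\rangle_r+o_2(1).$$

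**Proof.** Solve the recursion within a block. The weights $(1-g_r/\sqrt n)^j$ are known at its start and are at most $e^{-j/(K\sqrt n)}$. The inequalities of Minkowski and Burkholder give

$$\|x_{rl+j}\|_4\le e^{-j/(K\sqrt n)}\|x_{rl}\|_4+K,\qquad j\le l.$$

Since $l/\sqrt n\to\infty$, induction on $r$ yields $x_i=O_4(1)$. Now sum over $B_r$ both the recursion and the relation

$$x_i^2-x_{i-1}^2=-2n^{-1/2}g_rx_{i-1}(x_{i-1}-f_i)+2n^{-1/4}x_{i-1}\nu_i+n^{-1/2}\nu_i^2+O_2(n^{-3/4}),$$

and multiply by $\sqrt n/l$. The boundary terms become $O_2(\sqrt n/l)$ and the martingale terms $O_2((\sqrt n/l)^{1/2})$. □

### A.2. Proofs of Theorem 4.1 and Proposition 4.2

(1) Put $x_i=n^{1/4}(X_i-M_i)$. By (4.2), Lemma A.1 applies with $g_r=\lambda_r$, $\nu_i=\xi_i$ and $f_i=u_i+n^{-1/4}\overline b_i/\lambda_r$. Since $\langle\xi^2\rangle_r=c_{(r)}+o_2(1)$, it gives, with (A.2),

$$\langle x^-\rangle_r=\langle u\rangle_r+o_2(1),\qquad2\langle x^-(x^--u)\rangle_r=\sqrt{c_{(r)}\gamma_{(r)}}+o_2(1). \tag{A.3}$$

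We have $\sum_i(\Delta X_i)^2=C+O_2(l/n)$, and the telescoping part of (4.1) sums to $O_2(n^{-1/2})$. Hence

$$n^{1/4}(\widehat C(F)-C)=\sum_i\zeta_i+\frac2n\sum_ix_{i-1}\overline b_i+o_2(1),$$

where

$$\zeta_i=\frac2{\sqrt n}\big(x_{i-1}\xi_i+\lambda_r(x_{i-1}-u_i)Y_i\big).$$

By (L) and (A.3), the drift term equals $\frac{2l}n\sum_rb_{(r)}\langle u\rangle_r+o_2(1)$. Its $L^2$ norm is thus at most $2AD_n+o(1)$.

(2) The $\zeta_i$ are martingale increments, and $\mathbb E(\xi_iY_i\mid\mathcal F_{i-1})=0$. Since $\lambda_r^2\gamma_{(r)}=c_{(r)}+o_2(1)$,

$$\frac n{4l}\sum_{i\in B_r}\mathbb E(\zeta_i^2\mid\mathcal F_{i-1})=c_{(r)}\big\langle(x^-)^2+(x^--u)^2\big\rangle_r+o_1(1).$$

Now $x^2+(x-u)^2=2x(x-u)+u^2$. By (A.3), the right side equals

$$c_{(r)}^{3/2}\gamma_{(r)}^{1/2}+c_{(r)}\langle u^2\rangle_r+o_1(1). \tag{A.4}$$

So $\mathbb E((\sum_i\zeta_i)^2)=\mathbb E(V_n)+o(1)$, which proves the first claim of the theorem.

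(3) For the stable convergence we apply [16, Theorem IX.7.28]. The sums of conditional variances converge by (A.4), and $\sum_i\mathbb E(\zeta_i^4)\le K/n$. It remains to check that, for every square-integrable martingale $\mathcal N$,

$$\sum_{i\le nt}\mathbb E(\zeta_i\,\Delta\mathcal N_i\mid\mathcal F_{i-1})\to0\quad\text{in probability}. \tag{A.5}$$

We use the reduction of [14]. By the Cauchy–Schwarz inequality, the terminal variables for which (A.5) holds form a closed subspace of $L^2$. So it suffices to treat the product of a bounded $\mathcal F^{(0)}$-measurable variable and finitely many bounded functions of single variables $Y_{s_j}$.

Between consecutive $s_j$, the martingale $\mathcal N$ is then a bounded $(\mathcal F^{(0)}_t)$-martingale times a bounded factor which is already known. Apart from finitely many negligible terms, the $Y_i$ part of $\zeta_i$ therefore contributes nothing. What is left is

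$$2\sum_{i\le nt}x_{i-1}\,\mathbb E\Big(\int_{(i-1)/n}^{i/n}h_s\,ds\ \Big|\ \mathcal F_{i-1}\Big),\qquad h_s\,ds=\sigma_s\,d\langle W,\mathcal N\rangle_s .$$

Its $L^1$ norm is at most $K\|h\|_{L^2(ds\otimes\mathbb P)}$, so we may assume that $h$ is bounded, adapted and continuous. It then tends to 0 in the same way as the drift term, because $D_n\to0$. This proves Theorem 4.1.

(4) For Proposition 4.2, apply Lemma A.1 to $x_i=u_{i+1}$, with

$$g_r=\mu_r,\qquad\nu_i=\xi_i-\mu_r\eta_i,\qquad f_i=-n^{1/4}(\rho_i+\Delta X_i)+n^{-1/4}\overline b_i/\mu_r .$$

Here $f_i=O_4(1)$ and $\frac1n\sum_i\mathbb E(f_i^2)\to0$. Since $\xi_i$ is $\mathcal F_{i-}$-measurable, the $\xi_i\eta_i$ are martingale increments. Hence $\langle\nu^2\rangle_r=c_{(r)}+\mu_r^2\langle\eta^2\rangle_r+o_2(1)$, and the three claims follow. □

### A.3. Proof of Theorem 4.3

Fix $p$ and $a$. Let $u^\circ,u',u''$ be the normalized errors of $F^\circ,F',F''$. For laws $Q$ satisfying the bounds in (N), put

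$$\beta^p(Q)=p^{-1}\vee\min_{j\le p}\beta_j(Q)\le\gamma(Q).$$

These laws form a $d$-compact set, on which each $\beta_j$ is continuous.

(1) *The learned forecast under (4.7).* Write $Q=Q_{(r)}$, and let $\phi=\phi_j$ with $j\le p$. For $i\in B_{r-1}\cup B_r$, Taylor's formula, (A.1) and (4.7) give

$$\mathbb E(\phi(\widehat Y_i)\mid\mathcal F_{i-})=Q_i\phi+e_iQ_i\phi'+O(e_i^2)=Q\phi+e_iQ\phi'+o_4(n^{-1/4}).$$

Average over $B_{r-1}$. The martingale part is $O_4(l^{-1/2})$, so (A.1) yields $\widehat Q_r\phi=Q\phi+o_4(n^{-1/4})$. The same argument and boundedness give $\widehat Q_r\phi'=Q\phi'+o_8(1)$. There are finitely many $j$, so for $i\in B_r$,

$$\rho_i=\mathbb E(\phi_{j_r}(\widehat Y_i)\mid\mathcal F_{i-})-\widehat Q_r\phi_{j_r}-e_i\widehat Q_r\phi_{j_r}'=o_4(n^{-1/4}).$$

On both blocks we also have $\psi_{j,\widehat Q_r}(\widehat Y_i)=\psi_{j,Q_i}(Y_i)+o_4(1)$, and the $\psi_{j,Q_i}(Y_i)^2-\beta_j(Q_i)$ are martingale increments. Hence $\eta_i=O_4(1)$, and

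$$\beta_j(\widehat Q_r)=\beta_j(Q)+o_2(1),\qquad\langle\eta^2\rangle_r=\min_{j\le p}\beta_j(Q)+o_2(1).$$

Proposition 4.2 now shows that $u'_i=O_4(1)$, that $F'$ has $D_n\to0$, and that

$$\frac ln\sum_r\mathbb E\Big(\langle u'^2\rangle_r-\sqrt{c_{(r)}\beta^p(Q_{(r)})}\Big)^+\to0. \tag{A.6}$$

(2) *The safeguard in an arbitrary model.* Proposition 4.2 applies to $F^\circ$ without (4.7). We have $u''=u^\circ-G$ with $G$ predictable and bounded, and

$$\sqrt n\big((Z_i-F_i'')^2-(Z_i-F_i^\circ)^2\big)=u_i''^2-u_i^{\circ2}-2n^{1/4}G_i(Y_i+\Delta X_i).$$

The last term has block average $o_2(1)$, so

$$\Gamma_r=\langle G\rangle_r^2+\big(\langle u''^2-u^{\circ2}\rangle_r\big)^++o_2(1)=O_2(1). \tag{A.7}$$

The sum of $\frac ln\Gamma_r$ over the blocks where $F''$ is used is at most $1/p+\frac ln\max_r\Gamma_r$. The last term has expectation $O(\sqrt{l/n})$. Comparing the final forecast with $F^\circ$, we get

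$$\mathbb E(V_n)\le\mathbb E(V)+4A/p+o(1),\qquad D_n\le p^{-1/2}+o(1). \tag{A.8}$$

(3) *The safeguard under (4.7).* In this step $K_p$ does not depend on $a$. We have $|u_i''|\le|u_i'|\vee|u_i^\circ|$, and

$$\|u_i''-u_i'\|_2\le\|u_i'-u_i^\circ\|_4^2/a\le K_p/a.$$

By (A.6), (A.7) and $\beta^p\le\gamma$, it follows that $\frac ln\sum_r\mathbb E(\Gamma_r)\le K_p/a+o(1)$. By Markov's inequality, the probability of ever switching to $F^\circ$ is at most $K_p/a+o(1)$. The Cauchy–Schwarz inequality then gives

$$\mathbb E(V_n)\le\mathbb E(V_n^p)+K_p/\sqrt a+o(1),\qquad V_n^p=\frac{4l}n\sum_rc_{(r)}^{3/2}\Big(\gamma_{(r)}^{1/2}+\beta^p(Q_{(r)})^{1/2}\Big).$$

Choose $a=a(p)$ such that $K_p/\sqrt a\le1/p$.

(4) By Theorem 4.1 and (A.8), there are increasing integers $n_p$ and a constant $K$, depending only on $A$, with the following property. For $n\ge n_p$, the quantity $\sqrt n\,\mathbb E((\widehat C^{\,p,a(p)}-C)^2)$ is at most $\mathbb E(V)+K/\sqrt p$ on all of $\mathcal M_n$, and at most $\mathbb E(V_n^p)+K/\sqrt p$ under (4.7).

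Take $p_n=\max\{p:n_p\le n\}$ and $a_n=a(p_n)$. Then (a) is immediate. In cases (b) and (c), condition (4.7) holds, and $V_n^{p_n}\le V_n^p$ for fixed $p$ and large $n$. Let $n\to\infty$, using the continuity of $\beta^p$, and then $p\to\infty$, using (4.6). □

### A.4. Proof of Theorem 5.1

We first describe two tools, which are used again in A.6.

*Tilting.* For $Q$ satisfying the bounds in (N) and for large $a$, put

$$\varphi(y)=a\tanh(y/a),\qquad\tau_Q=\frac{\varphi-Q\varphi}{Q(y\varphi)}.$$

Then $\tau_Q$ is smooth and bounded, $Q\tau_Q=0$ and $Q(y\tau_Q)=1$. Since $|\varphi(y)-y|\le|y|^3/a^2$, we have $\tau_Q\to y/\gamma(Q)$ in $L^2(Q)$ as $a\to\infty$, uniformly in $Q$.

Let $\chi$ be smooth, with $|\chi'|\le1$ and $\chi(m)=m$ near 0. Once $a$ is fixed, we take $\|\chi\|_\infty$ as small as needed. Define $Q[m]$ as the law of $Y'-\chi(m)$, where $Y'$ has law $(1+\chi(m)\tau_Q)Q$. This law is centered, and $d(Q[m],Q)\le K|m|$. Its second and eighth moments differ from those of $Q$ by at most $K|\chi(m)|$.

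*The van Trees inequality* [10]. Let $\Pi$ be the prior on $|\theta|\le Hn^{-1/4}$ with density proportional to $\cos^2(\pi n^{1/4}\theta/2H)$. Its Fisher information is $\pi^2\sqrt n/H^2$. Suppose that the data have Fisher information $\mathcal I(\theta)$, and that the target $C^\theta$ is bounded, smooth in $\theta$, and possibly a function of the data. Integrating $\theta\mapsto\mathbb E_\theta(T-C^\theta)$ by parts and using the Cauchy–Schwarz inequality gives, for bounded $T$,

$$\int\mathbb E_\theta\big((T-C^\theta)^2\big)d\Pi\ge\frac{\big(\int\mathbb E_\theta(\partial_\theta C^\theta)\,d\Pi\big)^2}{\int\mathcal I\,d\Pi+\pi^2\sqrt n/H^2}. \tag{A.9}$$

Our targets are bounded, so we may always assume that $T$ is uniformly bounded. Changing the data on an event of probability $o(n^{-1/2})$ then has no effect on the limits.

(1) *The models.* Let $\overline c_t,\overline\gamma_t$ be the values of $c,\gamma$ at the last multiple of $l/n$ not exceeding $t$. Put $w=\sqrt{\overline c\,\overline\gamma}$ and $\lambda=\sqrt{\overline c/\overline\gamma}$, and define

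$$dR=w\sigma\,dW-\sqrt n\,\lambda R\,dt,\quad R_0=0,\qquad X^\theta=X+\theta R,\qquad Q_t^\theta=Q_t[\theta R_t].$$

Let $\mathbb P_\theta^{(0)}$ have density $\exp(\int f^\theta dW-\frac12\int(f^\theta)^2dt)$ with respect to $\mathbb P^{(0)}$, where

$$f^\theta=\frac{\theta\sqrt n\,\lambda R}{(1+\theta w)\sigma}.$$

With $dW^\theta=dW-f^\theta dt$, we have

$$dX^\theta=b\,dt+(1+\theta w)\sigma\,dW^\theta,\qquad dR=w\sigma\,dW^\theta-\frac{\sqrt n\,\lambda}{1+\theta w}R\,dt .$$

Apply Itô's formula to the second equation, first with the density stopped when $|R|$ reaches a level $j$. It shows that the stopped densities have relative entropy at most $KH^2$, uniformly in $j$ and $n$. They are thus uniformly integrable, and $\mathbb P^{(0)}_\theta$ is a probability under which $W^\theta$ is a Brownian motion. Itô's formula then gives $R_t=O_4(n^{-1/4})$ under $\mathbb P_\theta$. So these models have the properties stated.

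The entropy bound also implies that convergence to 0 in $\mathbb P^{(0)}$-probability carries over to $\mathbb P_\theta^{(0)}$, uniformly in $\theta$. This applies to the integrals and Riemann sums of $|c-\overline c|+|\gamma-\overline\gamma|$.

(2) *The information.* We have $Z_i=X_i+Y_i'$ for all $i$, unless $\chi(\theta R_i)\ne\theta R_i$ for some $i$. Since $\theta R_i=O_4(n^{-1/2})$, this event has probability $O(1/n)$. We may therefore take $(\omega^{(0)},Y_0',\dots,Y_n')$ as the data.

Their density is smooth in $\theta$. The score is the sum of the orthogonal terms

$$\int\partial_\theta f^\theta\,dW^\theta\qquad\text{and}\qquad\sum_i\frac{R_i\,\chi'(\theta R_i)\,\tau_{Q_i}(Y_i')}{1+\chi(\theta R_i)\tau_{Q_i}(Y_i')}.$$

For $a$ large and $\|\chi\|_\infty$ small, this gives

$$\mathcal I(\theta)\le(1+\varepsilon)\,2n\,\mathbb E_\theta\int_0^1\frac{R_t^2}{\overline\gamma_t}\,dt+o(\sqrt n).$$

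Now apply Itô's formula to $R^2/w$ on each block, and use $\lambda/w=1/\overline\gamma$. The boundary terms add up to $O(\sqrt n/l)$, so

$$2\sqrt n\,\mathbb E_\theta\int_0^1\frac{R_t^2}{\overline\gamma_t}\,dt=\mathbb E_\theta\int_0^1w_tc_t\,dt+o(1)=\tfrac18\mathbb E_\theta(V)+o(1).$$

(3) The target is $C^\theta=\int(1+\theta w)^2c\,dt$, and $\mathbb E_\theta(\partial_\theta C^\theta)=\frac14\mathbb E_\theta(V)+o(1)$. Put $\overline V=\int\mathbb E_\theta(V)\,d\Pi$, which is at least $8/A^2$. By (A.9), $\sqrt n$ times the Bayes risk is at least

$$\frac{(\overline V/4)^2}{(1+\varepsilon)\overline V/8+\pi^2/H^2}-o(1).$$

The quasi-lower bound of the perturbed model has expectation $\mathbb E_\theta(V)+o(1)$. Divide by $\overline V$ and take $H$ large. □

### A.5. The information in a short group of observations

Let $p(\cdot\,;z)$, $z\in\mathbb R^2$, be probability densities such that $z\mapsto\sqrt{p(\cdot\,;z)}$ is continuously differentiable in $L^2$, with bounded derivative. Let $\mathsf s(\cdot\,;z)$ be the score and $J$ the Fisher matrix at 0. Assume $J_{11}>0$, and put

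$$\mu=\sqrt{J_{11}},\qquad J'=-J_{12},\qquad J''=J_{22}-J'^2/\mu^2 .$$

Let $h$ be a finite linear combination of functions $e^{-at}$ with $a>0$, and let $\widehat h(\omega)=\int_0^\infty e^{-\mathrm i\omega t}h(t)\,dt$. For a Brownian motion $B$ on $[0,L]$, set

$$R_t=\int_0^th(t-s)\,dB_s,\qquad z_\theta(t)=\big((1+\theta)B_t,\ \theta R_t\big).$$

Put $k'=[L\sqrt n]$, $\epsilon_n=\sqrt{k'/(nL)}$ and $t_i=iL/k'$. One observes $e=(1+\theta)B_L$ and variables $O_0,\dots,O_{k'-1}$ which, given $B$, are independent with densities $p(\cdot\,;\epsilon_nz_\theta(t_i))$. Let $\mathcal I_{n,L}(\theta)$ be the Fisher information of $(e,O)$.

**Lemma A.2.** *There are numbers $\mathcal I_L$ such that $\limsup_n\mathcal I_{n,L}(\theta_n)\le\mathcal I_L$ for every sequence $\theta_n\to0$, and*

$$\limsup_{L\to\infty}\frac{\mathcal I_L}L\le\mathcal J:=\frac1\pi\int_0^\infty\bigg[2\Big(\frac{\mu^2-J'\operatorname{Re}(\mathrm i\omega\widehat h(\omega))}{\mu^2+\omega^2}\Big)^2+\frac{J''\mu^2|\widehat h(\omega)|^2}{\mu^2+\omega^2}\bigg]d\omega. \tag{A.10}$$

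**Proof.** (1) *The scores.* Write $B_t=B_t^\circ+te/((1+\theta)L)$, where $B^\circ$ is a Brownian bridge independent of $e$. Regard $z_\theta$ as a function of $(\theta,B^\circ,e)$, with derivative $\dot z_\theta$ in $\theta$. Both are continuous in $(\theta,t)$ and bounded by $K(\|B^\circ\|_\infty+|e|)$.

The law of $(B^\circ,e,O)$ is $L^2$-differentiable, with score

$$\ell_n=\ell_\theta^e+\epsilon_n\sum_i\dot z_\theta(t_i)\cdot\mathsf s\big(O_i;\epsilon_nz_\theta(t_i)\big),$$

where $\ell^e_\theta$ is the score of $e$. Passing to a statistic preserves $L^2$-differentiability and replaces the score by its conditional expectation [6, Proposition A.5.5]. So, at $\theta=\theta_n$,

$$\mathcal I_{n,L}=\mathbb E(\ell_n^2)-\inf_T\mathbb E\big((\ell_n-T(e,O))^2\big). \tag{A.11}$$

Let $\mathcal I_L$ be the information at $\theta=0$ when one observes $e$ and the process $dG=Jz_\theta\,dt+J^{1/2}dB'$, with $B'$ an independent planar Brownian motion. It is given by the analogue of (A.11), with

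$$\ell=\ell_0^e+\int_0^L\dot z_0\cdot(dG-Jz_0\,dt).$$

Since $k'\epsilon_n^2\to L$, conditional independence and dominated convergence give $\mathbb E(\ell_n^2)\to\mathbb E(\ell^2)$. It remains to bound the infimum in (A.11) from below.

(2) *Passage to the limit.* Let $\mathsf s_n$ be $\mathsf s(\cdot\,;0)$ truncated at a level $A_n\to\infty$. We take $A_n$ to grow so slowly that $A_n\epsilon_n\to0$ and

$$A_n\sup_{0<|z|\le\sqrt{\epsilon_n}}|z|^{-1}\big\|p(\cdot\,;z)-(1+z\cdot\mathsf s(\cdot\,;0))\,p(\cdot\,;0)\big\|_{L^1}\to0 .$$

Define $\ell_n^*$ by replacing each score $\mathsf s(O_i;z)$ in $\ell_n$ by $\mathsf s_n(O_i)-\int\mathsf s_np(\cdot\,;z)$. The continuity of the derivative of $\sqrt p$ and $A_n\epsilon_n\to0$ give $\|\ell_n-\ell_n^*\|_2\to0$. Moreover, uniformly for bounded $z$,

$$\int\mathsf s_n\,p(\cdot\,;\epsilon_nz)=\int\mathsf s_n\,p(\cdot\,;0)+\epsilon_nJz+o(\epsilon_n). \tag{A.12}$$

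Consider a reference probability under which $(B^\circ,e)$ has its law for $\theta=0$, and the $O_i$ are independent of it and i.i.d. with density $p(\cdot\,;0)$. By the theorems of Donsker and Skorokhod, we may arrange that $\epsilon_n\sum_{t_i\le t}\mathsf s(O_i;0)$ converges uniformly in probability to a Brownian motion $G$ with covariance $J$.

Let $\Lambda_n$ be the density, relative to this reference, of the absolutely continuous part of the law of $(B^\circ,e,O)$ at $\theta_n$. We use Le Cam's expansion [19, Section 2.3]: for deterministic $z_i$ with $\max_i|z_i|\to0$ and $\sum_i|z_i|^2$ bounded,

$$\sum_i\log\frac{p(O_i;z_i)}{p(O_i;0)}=\sum_iz_i\cdot\mathsf s(O_i;0)-\frac12\sum_iz_i^\top Jz_i+o_P(1).$$

Apply this and (A.12) conditionally on $(B^\circ,e)$, approximating $z_0$ and $\dot z_0$ by step functions. We obtain, in reference probability,

$$\ell_n^*\to\ell,\qquad\Lambda_n\to\Lambda=\exp\Big(\int z_0\cdot dG-\frac12\int z_0^\top Jz_0\,dt\Big)>0 .$$

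Along a subsequence of any given subsequence, both convergences hold almost surely. With $\mathbb W$ the law of the bridge,

$$\inf_T\mathbb E\big((\ell_n^*-T)^2\big)\ge\mathbb E^{\rm ref}\Big(\inf_{y\in\mathbb R}\int(\ell_n^*-y)^2\Lambda_n\,d\mathbb W\Big).$$

Take limit points in $[-\infty,\infty]$ of the minimizing $y$, and apply Fatou's lemma to the inner and then to the outer integral. The lower limit of the right side is at least $\mathbb E^{\rm ref}(\inf_y\int(\ell-y)^2\Lambda\,d\mathbb W)$. By the Cameron–Martin formula, this is the infimum in the analogue of (A.11) for $(e,G)$. The first claim follows.

(3) *The Gaussian experiment.* Factorizing $J$, we can write $G$ as a linear function of $(U^1,U^2)$, where

$$dU^1=\Big(\mu(1+\theta)B-\theta\frac{J'}\mu R\Big)dt+dB^1,\qquad dU^2=\theta\sqrt{J''}\,R\,dt+dB^2,$$

and $B,B^1,B^2$ are independent Brownian motions. The observation $(e,U^1,U^2)$ is generated by the centered Gaussian variables

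$$g(L)e-\frac1\mu\int g'\,dU^1+\int f\,dU^2,\qquad g\in H^1[0,L],\ f\in L^2[0,L].$$

At $\theta=0$ their variance is $\|g\|^2+\mu^{-2}\|g'\|^2+\|f\|^2$, with $L^2$ norms. Its derivative in $\theta$ is the quadratic form

$$2\|g\|^2+\frac{2J'}{\mu^2}(h*g,g')+2\sqrt{J''}\,(h*g,f),\qquad(h*g)(t)=\int_0^th(t-s)g(s)\,ds. \tag{A.13}$$

Let $\mathsf D$ be the symmetric operator which represents (A.13) relative to the variance form. The finite-dimensional Gaussian information formula and martingale convergence give $\mathcal I_L\le\frac12\|\mathsf D\|_{HS}^2$.

Let $g_j$, $j\ge0$, be the orthonormal cosine basis of $L^2[0,L]$, with frequencies $\omega_j=\pi j/L$. It is orthogonal for the variance form, with squared norms $1+\omega_j^2/\mu^2$. The part of $\mathsf D$ which couples $g$ and $f$ contributes

$$J''\sum_j\frac{\|h*g_j\|^2}{1+\omega_j^2/\mu^2}$$

to $\frac12\|\mathsf D\|_{HS}^2$. Computing the convolution gives $\|h*g_j\|=|\widehat h(\omega_j)|+O(L^{-1/2})$, uniformly in $j$. Divided by $L$, this sum therefore converges to the second term of (A.10).

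For the remaining part, let $y=e^{-a\cdot}*g$. Since $y'=g-ay$ and $y(0)=0$,

$$(y,g')=y(L)g(L)-\|g\|^2+\frac a2\iint e^{-a|t-s|}g(t)g(s)\,dt\,ds .$$

The operator with kernel $e^{-a|t-s|}/2a$ differs from the Neumann resolvent $(a^2-\partial^2)^{-1}$ by an operator with range in the span of $e^{\pm at}$, and both have norm at most $a^{-2}$. Also $|y(L)g(L)|\le K\|g\|_{H^1}^2$ for $L\ge1$. Hence, up to a form whose rank and norm are bounded uniformly in $L$,

$$(y,g')=-\sum_j\frac{\omega_j^2}{a^2+\omega_j^2}(g,g_j)^2 .$$

Note that $\omega^2/(a^2+\omega^2)=\operatorname{Re}(\mathrm i\omega/(a+\mathrm i\omega))$. By linearity in $h$, the $(g,g)$ part of $\mathsf D$ is therefore diagonal up to $O(1)$ in Hilbert–Schmidt norm, with eigenvalues

$$2\,\frac{\mu^2-J'\operatorname{Re}(\mathrm i\omega_j\widehat h(\omega_j))}{\mu^2+\omega_j^2}.$$

A Riemann sum gives the first term of (A.10). □

### A.6. Proof of Theorem 3.1

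The upper bounds follow from Theorem 4.3. If $I(q)=\infty$, the lower bound in (a) follows from A.4, applied to $X=W$ and $Q_t=q$. Indeed, $c^\theta$ is then constant and $\gamma_t^\theta=\gamma(q)+O_4(n^{-1/2})$. So for $\|\chi\|_\infty$ small and $n$ large, the perturbed models belong to $\mathcal M_n(q,\delta_n)$.

In the remaining cases, put $\lambda=\gamma(q)^{-1/2}$ and $\tau=\tau_q$. We take

$$X=(1+\theta)W,\qquad Q_t=q[m_t],\qquad|\theta|\le Hn^{-1/4},$$

for an adapted process $m_t$ which restarts at the times $T_j=jk'/n$. We give the statistician the values $X_{T_j}$, and complete the last group of observations beyond time 1. This can only lower the risk.

In each case below, the data are then equivalent to $(1+o(1))\sqrt n/L$ independent copies of the experiment of A.5, with $B_t=(W_{T_j+\epsilon_n^2t}-W_{T_j})/\epsilon_n$. We have $C=(1+\theta)^2$ and $\mathbb E(V)\to8/\lambda$. So (A.9) and Lemma A.2 give, after letting $H$ and $L$ tend to infinity,

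$$\liminf_n\alpha_n^*\ge\frac\lambda{2\mathcal J}. \tag{A.14}$$

(1) *The lower bound in (b).* Take $m_t=X_t-X_{T_j}$ on $[T_j,T_{j+1})$. Then $m_t=O_4(n^{-1/4})$. Since $\kappa_n\ge n^{-1/5}$, the models belong to $\mathcal M_n(q,\delta_n)$ for large $n$.

By Gaussian tail bounds, outside an event of probability $o(n^{-1/2})$ we have $Z_i-X_{T_j}=Y_i'$ throughout every group. Lemma A.2 applies with $h=0$ and the densities $p(y;z)=1+\chi(z_1)\tau(y)$ with respect to $q$. It gives $\mathcal J=\mu/2$, where $\mu^2=q(\tau^2)$. As $\tau\to\lambda^2y$ in $L^2(q)$, we have $\mu\to\lambda$, and the right side of (A.14) tends to 1.

(2) *The lower bound in (a) when $I(q)<\infty$.* Take

$$m_t=\theta\int_{T_j}^th\big((t-s)/\epsilon_n^2\big)\,dW_s\quad\text{on }[T_j,T_{j+1}).$$

Then $m_t=O_4(n^{-1/2})$, so the models belong to $\mathcal M_n(q,\delta_n)$ for large $n$. The variables $O_i=Z_i-X_{T_j}$ fit A.5, with the Lebesgue densities

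$$p(y;z)=\big(q\cdot(1+\chi(z_2)\tau)\big)\big(y-z_1+\chi(z_2)\big).$$

The differentiability condition holds because $\sqrt q\in H^1(\mathbb R)$ and $\tau,\tau'$ are bounded.

With $\psi=-q'/q$, the score at 0 is $(\psi,\tau-\psi)$. Thus $\mu^2=I(q)$. Since $q(y\psi)=1$, letting $\tau\to\lambda^2y$ gives

$$J'\to\mu^2-\lambda^2,\qquad J''\mu^2\to\lambda^2(\mu^2-\lambda^2).$$

Finally, choose

$$h(t)=e^{-\lambda t}-\frac a{\lambda+\mu}e^{-at}$$

and let $a\to\infty$. Then $\widehat h$ is uniformly bounded, and

$$\widehat h(\omega)\to\frac{\mu-\mathrm i\omega}{(\lambda+\mu)(\lambda+\mathrm i\omega)},\qquad\operatorname{Re}(\mathrm i\omega\widehat h(\omega))\to\frac{\omega^2}{\lambda^2+\omega^2}.$$

By dominated convergence in (A.10),

$$\mathcal J\to\frac1\pi\int_0^\infty\Big[\frac{2\lambda^4}{(\lambda^2+\omega^2)^2}+\frac{\mu-\lambda}{\mu+\lambda}\,\frac{\lambda^2}{\lambda^2+\omega^2}\Big]d\omega=\frac\lambda2+\frac\lambda2\,\frac{\mu-\lambda}{\mu+\lambda}=\frac{\lambda\mu}{\lambda+\mu}.$$

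The right side of (A.14) therefore tends to $\frac12(1+\lambda/\mu)=\alpha(q)$. □
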